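# Independence Boundary for Thresholded Differences of High Dimensional Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding tests for the equality of two covariance matrices retain the studentized differences $F_{ij}$ with $F_{ij}^2>4s\log p$. These differences are dependent even when the $p$ variables are independent. We ask how large $s$ must be for the dependence to disappear altogether. The question is answered for two Gaussian samples with a common diagonal covariance and comparable sizes $n_1,n_2=p^{\xi+o(1)}$, where $1+|n_1-n_2|=p^{\zeta+o(1)}$. The total variation distance between the thresholded off-diagonal entries and independent entries tends to 0 above an explicit boundary in $s$, and to 1 below it. For equal sample sizes and $1/5\le\xi<2$, the boundary is $1/2-\xi/4$, the level that Chen, Guo and Qiu required for their central limit theorem. Imbalance of the design can raise the boundary and discarding the signs can lower it. For small $\xi$ it is determined by the sample kurtoses.

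## 1. Introduction

Large differences between two sample covariance matrices are used in two ways. They are aggregated to test the equality of the population covariances, and they are drawn as the edges of a differential co-expression network whose hubs and modules are then interpreted (de la Fuente, 2010). Both uses depend on the joint behavior of the large differences under the null hypothesis.

Li and Chen (2012) and Cai, Liu and Xia (2013) developed tests of the $\ell_2$ and maximum types. Chen, Guo and Qiu (2019), henceforth CGQ, summed the squared studentized differences that exceed $4s\log p$. Their main difficulty was that entries in the same row share a column of data. For sample sizes of order $p^\xi$ with $0<\xi<2$, they obtained asymptotic normality when $s>1/2-\xi/4$, a restriction imposed to limit this dependence. Chen, Qiu and Zhang (2023) studied the optimality of the one-sample version, and Hero and Rajaratnam (2011) gave Poisson approximations for counts of large sample correlations. Each of these results concerns particular summaries of the matrix.

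The aim of this paper is to find the level at which thresholding removes the dependence from the whole matrix, so that no statistic can detect it. We treat Gaussian data with a common diagonal covariance, for which shared columns are the only source of dependence, and sample sizes that are comparable and polynomial in $p$. We find the boundary both for the signed entries and for their squares, which are the summands of the CGQ statistic.

The closest work is on high dimensional random geometric graphs. Bubeck et al. (2016) and Jiang and Li (2015) showed that a Wishart matrix has nearly independent entries when $n\gg p^3$. For the graph that thresholds inner products of uniform points on a sphere, the conjectured analogue replaces $p$ by the average degree, up to logarithms. After progress by Brennan, Bresler and Nagaraj (2020), Liu et al. (2022), Du et al. (2026a) and Hunter, Milojević and Sudakov (2026), this was proved for polynomially growing degrees by Du et al. (2026b). Mao, Wu and Xu (2026) and Huang and Li (2026) treated other kernels on the sphere, and the latter found kernels for which four-cycles are optimal. Bangachev and Bresler (2024) showed that wedges can outperform triangles when the points are Gaussian.

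Those results concern binary edges generated from a positive definite inner product. Here the numerator of $F_{ij}$ is an indefinite form, its denominator is not rotation invariant, the threshold is two-sided, and the retained real values are observed. These features change the answer, and three different subgraphs determine it in different regimes. We obtain the critical exponent only, which is coarser than what is known on the sphere.

The proof exposes one variable at a time and bounds posterior means by a cavity recursion. The chain rule, the concentration of the likelihood of a row, and the reduction to posterior means come from Brennan, Bresler and Nagaraj (2020), Liu et al. (2022), Mao, Wu and Xu (2026) and Du et al. (2026a,b). No novelty is claimed for that general plan. The ingredients specific to this problem are a weighted Edgeworth expansion that replaces rotation invariance, a second order analysis of the studentization, and a smoothing argument that passes from rounded entries to exact ones.

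Section 2 gives the setting and Section 3 describes the dependence among finitely many entries. The boundary is presented in Section 4 and shown to be sharp in Section 5. Section 6 is a discussion, and all proofs are in the Appendix.

## 2. Preliminary

Let $\mathbf X_1,\dots,\mathbf X_{n_1}$ and $\mathbf Y_1,\dots,\mathbf Y_{n_2}$ be two independent i.i.d. samples in $\mathbb R^p$. Put $N=n_1+n_2$ and $n=n_1n_2/N$. Define
$$\hat\sigma_{ij1}=\frac1{n_1}\sum_k(X_{ki}-\bar X_i)(X_{kj}-\bar X_j),\qquad \hat\theta_{ij1}=\frac1{n_1}\sum_k\{(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)-\hat\sigma_{ij1}\}^2,$$
and define $\hat\sigma_{ij2},\hat\theta_{ij2}$ likewise from the second sample. As in CGQ, let
$$F_{ij}=\frac{\hat\sigma_{ij1}-\hat\sigma_{ij2}}{(\hat\theta_{ij1}/n_1+\hat\theta_{ij2}/n_2)^{1/2}},\qquad M_{ij}=F_{ij}^2.$$
For a fixed $s\in(0,1)$, put $t=(4s\log p)^{1/2}$ and $\pi=P(|F_{12}|>t)$. We study the arrays
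$$\mathbf W_\nu(s)=\big(F_{ij}^{\nu}\,\mathbb I\{|F_{ij}|>t\}\big)_{i<j},\qquad \nu=1,2 .$$
Let $\mathrm{TV}_\nu(s)$ be the total variation distance between the law of $\mathbf W_\nu(s)$ and the product of its marginal laws.

**Assumption 1.** The populations are $N(\boldsymbol\mu_1,\boldsymbol\Sigma)$ and $N(\boldsymbol\mu_2,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is diagonal and nonsingular.

**Assumption 2.** As $p\to\infty$, $n_1/n_2$ stays bounded away from 0 and $\infty$. Moreover, $n=p^{\xi+o(1)}$ and $1+|n_1-n_2|=p^{\zeta+o(1)}$ for some $\xi>0$ and $\zeta\in[0,\xi]$.

By location and scale invariance we may take all the data to be independent $N(0,1)$. Define
$$\gamma=\sqrt n\Big(\frac1{n_1}-\frac1{n_2}\Big),\qquad \varepsilon=\max\{n^{-1/4},|\gamma|^{1/3}\},\qquad \omega=\min\Big\{\frac\xi4,\frac\xi2-\frac\zeta3\Big\}.$$
Then $\varepsilon=p^{-\omega+o(1)}$ and $\omega\ge\xi/6$.

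Throughout, $L$ is a quantity bounded by a fixed power of $\log p$ and $C$ is a constant. Both may change from line to line and may depend on fixed graphs and integers. A quantity is *negligible* if it is $O(p^{-K})$ for every $K$. We write $\phi$ for the standard normal density in any dimension, $\bar\Phi$ for the normal tail, and $\mathrm{He}_k$ for the monic Hermite polynomials.

## 3. Dependence among the studentized differences

Let $x_i\in\mathbb R^N$ collect the observations on variable $i$. Then $F_{ij}=F(x_i,x_j)$ for a symmetric function $F$ that is odd in each argument.

Let $\Pi$ be the projection that centers each of the two samples. Let $\mathbf D$ be diagonal, with entries $1/n_1$ on the first sample and $-1/n_2$ on the second. For $x\in\mathbb R^N$, put $w=w(x)=\mathbf D\Pi x/|\mathbf D\Pi x|$. Let $w_{(g)}$ be its part on sample $g$, padded with zeros, and put $v_g=|w_{(g)}|^2$ and $m=\sum_kw_k^4$. Then
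$$F(x,y)=\frac{w^{\mathsf T}y}{(y^{\mathsf T}\mathbf By)^{1/2}},\qquad \mathbf B=\Pi\,\mathrm{diag}(w_k^2)\,\Pi-\sum_{g=1}^2\frac{w_{(g)}w_{(g)}^{\mathsf T}}{n_g},$$
where $\mathbf B$ is positive semidefinite and $\|\mathbf B\|\le\max_kw_k^2$.

Let $\mathcal G$ be the set of $x$ such that $|x|^2\le2N$ and
$$\max\Big\{n\max_kw_k^2,\ \ n^{1/2}\max_g|v_g-n/n_g|,\ \ n^{3/2}\big|m-3n^2(n_1^{-3}+n_2^{-3})\big|\Big\}\le\log^5p .$$
By the tail bounds for Gaussian polynomials, a standard normal vector falls outside $\mathcal G$ with negligible probability.

**Proposition 1.** *Under Assumption 2, let $y\sim N(0,\mathbf I_N)$. The following hold uniformly in $x,x'\in\mathcal G$, up to negligible errors in total variation.*

*(i) $F(x,y)$ has a density supported on $|u|\le\log p$ of the form $\phi(u)\{1+O(Ln^{-2})\}-\Psi_x'(u)$, where*
$$\Psi_x(u)=u\phi(u)\Big[\frac{3-u^2}{4}\,m+\sum_g\frac{2v_g+(u^2-1)v_g^2}{2n_g}\Big].$$

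*(ii) If $\rho=w(x)^{\mathsf T}w(x')$ satisfies $|\rho|\le\log^{-2}p$, then $(F(x,y),F(x',y))$ has a density supported on $[-\log p,\log p]^2$ of the form*
$$\phi(u)\phi(u')\{1+\rho uu'+O(L\rho^2+L/n)\}.$$

In particular, $\pi=2\bar\Phi(t)\{1+O(L/n)\}=p^{-2s+o(1)}$. Part (i) also shows that the exceedance probability of a row varies with its column $x$ by a relative amount of at most $Ln^{-3/2}$. The next result shows that each power of an entry in the joint density costs a factor $\varepsilon$.

**Proposition 2.** *Under Assumptions 1 and 2, fix a simple graph $H$ and a large $K$. There are polynomials $R=R_p$, of bounded degree and with bounded coefficients, such that the law of $(F_e)_{e\in E(H)}$ is within $O(n^{-K})$ in total variation of the signed measure $\phi(u)R(\varepsilon u)\,du$.*

*If $H$ is a triangle and $n\varepsilon^4\to\infty$, the coefficients of $z_1z_2z_3$ and $(z_1z_2z_3)^2$ in $R(z)$ are $\mathrm{sgn}(\gamma)+o(1)$ and $1/2+o(1)$, respectively.*

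## 4. Independence boundary

For $\nu=1,2$, define
$$s_\nu^*=\max\Big\{\frac12-\nu\omega,\ \ \frac34-\frac{3\xi}2\Big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, if $s\in(0,1)$ and $s>s_\nu^*$, then $\mathrm{TV}_\nu(s)\to0$.*

Theorem 2 below shows that $s_\nu^*$ cannot be lowered. When $\xi\ge1/4$, the first term attains the maximum and the boundaries are as follows.

| Design | Signed entries, $s_1^*$ | Squared entries, $s_2^*$ |
|---|---|---|
| $\zeta\le3\xi/4$ | $1/2-\xi/4$ | $1/2-\xi/2$ |
| $3\xi/4<\zeta<\xi$ | $1/2-\xi/2+\zeta/3$ | $1/2-\xi+2\zeta/3$ |
| $\zeta=\xi$ | $1/2-\xi/6$ | $1/2-\xi/3$ |

For equal sample sizes and $1/5\le\xi<2$, the level $1/2-\xi/4$ of CGQ is therefore exactly the level at which the signed thresholded entries become independent. The same boundary holds as long as $|n_1-n_2|\le n^{3/4}$. If $n_1/n_2$ tends to a limit other than 1 and $\xi\ge1/4$, deleting observations to equalize the samples lowers both boundaries.

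In terms of the average degree $p\pi$, and ignoring factors $p^{o(1)}$, the first term asks for $n\gg(p\pi)^{2/\nu}$ in a balanced design and $n\gg(p\pi)^{3/\nu}$ when $\zeta=\xi$. The second term asks for $n^6\gg p(p\pi)^2$.

Theorem 1 applies to all higher thresholds simultaneously. Let $s_0\in(0,1)$ with $s_0>s_2^*$. The process
$$\sum_{i<j}M_{ij}\mathbb I\{M_{ij}>4s\log p\},\qquad s\ge s_0,$$
is a function of $\mathbf W_2(s_0)$. Its law is thus within $o(1)$ in total variation of the law obtained from independent copies of $M_{12}$. This covers the off-diagonal version of the multi-level thresholding statistic, with any deterministic centering and scaling.

## 5. Detecting the dependence

Define
$$\chi_1(u)=\frac{\mathrm{sgn}(u)\,\mathbb I\{|u|>t\}}{\sqrt\pi},\qquad \chi_2(u)=\frac{\mathbb I\{|u|>t\}-\pi}{\sqrt{\pi(1-\pi)}}.$$
For a graph $H$, let $S_\nu(H)$ be the sum of $\prod_{e\in E(H')}\chi_\nu(F_e)$ over all copies $H'$ of $H$ on $\{1,\dots,p\}$. These are signed subgraph counts in the sense of Bubeck et al. (2016), and they have mean zero under the product law. A *wedge* is a path with two edges.

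**Theorem 2.** *Under Assumptions 1 and 2, if $0<s<s_\nu^*$, then $\mathrm{TV}_\nu(s)\to1$. Specifically, the following statistic has a mean of larger order than its standard deviation under both the true law and the product law:*

*(i) $S_\nu(\text{four-cycle})$, if $s<1/2-\nu\omega$ and $\zeta\le3\xi/4$;*

*(ii) $S_\nu(\text{triangle})$, if $s<1/2-\nu\omega$ and $\zeta>3\xi/4$;*

*(iii) $S_2(\text{wedge})$, if $1/2-\nu\omega\le s<3/4-3\xi/2$.*

The triangle contributions of the two samples have opposite signs and cancel in a balanced design, whereas the four-cycle contributions add. The wedges reflect unequal degrees: a variable with a small sample kurtosis has a higher exceedance probability along its whole row.

Since $2\omega>\xi/4$, the summands of the CGQ statistic are asymptotically independent throughout the range $s>1/2-\xi/4$ when $1/5\le\xi<2$. When $\xi<1/5$, there is an interval of levels on which the CGQ limit theorem applies although the dependence is detectable with vanishing error.

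## 6. Discussion

Under Assumptions 1 and 2, a null differential network drawn above $s_2^*$ is indistinguishable from an Erdős–Rényi graph. Below $s_2^*$ it has detectable structure that comes from sampling alone. Theorem 2 does not imply that any particular statistic, such as that of CGQ, loses its normal limit there.

The results are asymptotic and concern off-diagonal entries. They do not cover $s=s_\nu^*$, exponentially growing $p$, non-Gaussian populations or a non-diagonal common covariance. In the last case the population itself induces dependence among the entries, and the product law would have to be replaced by a locally dependent one.

## 7. Appendix

### 7.1. Proofs of the propositions

**Proof of Proposition 1.** (i) Write $y=zw+y_\perp$, where $z\sim N(0,1)$ is independent of $y_\perp\perp w$. Then
$$y^{\mathsf T}\mathbf By=1+\delta+2zl+z^2b,$$
with $\delta=y_\perp^{\mathsf T}\mathbf By_\perp-1$, $l=w^{\mathsf T}\mathbf By_\perp$ and $b=w^{\mathsf T}\mathbf Bw=m-\sum_gv_g^2/n_g$.

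We have $\|\mathbf B\|\le L/n$ and $\mathrm{tr}\,\mathbf B=1-2\sum_gv_g/n_g$. The compression of $\mathbf B$ to $w^\perp$ differs from $\mathrm{diag}(w_k^2)$ by a matrix of bounded rank and norm $O(L/n)$. The cumulant formulas for Gaussian quadratic forms therefore give
$$E\delta=-2\sum_gv_g/n_g-b,\qquad E\delta^2=2m+O(Ln^{-2}),\qquad E\delta^3=O(Ln^{-2}).$$
By symmetry, $El=E(l\delta)=0$. Outside a negligible event, $|\delta|\le Ln^{-1/2}$ and $|l|\le L/n$.

For such $y_\perp$, the map $z\mapsto u=F(x,y)$ is increasing on $|z|\le2\log p$. Its inverse is
$$z(u)=\frac{u^2l+u\{(1+\delta)(1-u^2b)+u^2l^2\}^{1/2}}{1-u^2b}=u\sqrt{1+\delta}\,(1+u^2b/2)+u^2l+O(Ln^{-2}),$$
and the remainder has derivative $O(Ln^{-2})$. The conditional density is $-(d/du)\bar\Phi\{z(u)\}$. Expand to third order in $z(u)-u$ and average over $y_\perp$. Up to $O\{L\phi(u)n^{-2}\}$, the result is minus the derivative of
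$$\bar\Phi(u)+u\phi(u)\{-E\delta/2+(1+u^2)E\delta^2/8-u^2b/2\}.$$
Substituting the moments proves (i).

(ii) Now let $y_\perp$ be the component orthogonal to both $w=w(x)$ and $w'=w(x')$. Define $\delta$ and $\delta'$ from the two matrices $\mathbf B$ as before. Their means are $O(L/n)$, and outside a negligible event they are $O(Ln^{-1/2})$.

The pair $(z,z')=(w^{\mathsf T}y,w'^{\mathsf T}y)$ is independent of $y_\perp$. On $[-2\log p,2\log p]^2$ its density is $\phi(z)\phi(z')\{1+\rho zz'+O(L\rho^2)\}$. On this square, and outside a negligible event, the map $(z,z')\mapsto(F(x,y),F(x',y))$ is within $O(L/n)$ in $C^1$ of the linear map
$$(z,z')\mapsto\big(z/\sqrt{1+\delta},\ z'/\sqrt{1+\delta'}\big).$$
Change variables, expand to first order in $\delta,\delta'$, and average. Since $|\rho|n^{-1/2}\le\rho^2+1/n$, this gives (ii). $\square$

**Proof of Proposition 2.** *Step 1: sample means.* Let $z=(z_i)_{i\in V(H)}$ be standard normal. Let $\mathbf h(z)$ list the variables $\mathrm{He}_a(z_i)$ and $\mathrm{He}_a(z_i)\mathrm{He}_b(z_j)$, for $a,b\in\{1,2\}$ and $ij\in E(H)$, scaled to unit variance. This vector has mean zero, identity covariance and finite moments of all orders.

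No nonzero linear combination of its coordinates is constant, so the vectors $\partial_i\mathbf h(z)$ span the whole space. Hence, for some $r$, the map $(z^1,\dots,z^r)\mapsto\sum_k\mathbf h(z^k)$ has a Jacobian of full rank at some point. It follows that a convolution power of the law of $\mathbf h$ has a nonzero absolutely continuous component. Under these conditions, Theorem 19.5 of Bhattacharya and Rao (1976) states that the normalized sum of $n_g$ copies is within $o(n_g^{-k/2})$ in total variation of its Edgeworth expansion with $k$ correction terms, for every $k$.

Apply this to both samples. Make an orthogonal change of coordinates to $(u,y)$, where
$$u_{ij}=\sqrt n\,x_i^{\mathsf T}\mathbf Dx_j,\qquad ij\in E(H),$$
and $y$ denotes the remaining coordinates. Multiply the two expansions on the Fourier side, where cumulants add. Up to $O(n^{-K})$, the vector $(u,y)$ then has density $\phi(u)\phi(y)P(u,y)$. Here $P$ is a finite linear combination, with fixed coefficients, of terms
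$$\kappa_{\alpha_1}\cdots\kappa_{\alpha_r}\mathrm{He}_{\alpha_1+\dots+\alpha_r}(u,y),$$
and the $\kappa_\alpha$ are cumulants of $(u,y)$ of order at least 3.

Let $\mathcal P$ be the algebra of sequences of polynomials in $(\varepsilon u,y)$ with bounded degree and bounded coefficients. Let $\mathcal P_0$ be the ideal of those whose coefficients tend to zero. A cumulant of order $k$ with $j$ indices among the $u$'s is $O(n^{-(k-2)/2})$, which is $O(\varepsilon^j)$ unless $k=j=3$. In that case it is zero unless the three edges form a triangle, and then it equals $n^{3/2}(n_1^{-2}-n_2^{-2})=\gamma=O(\varepsilon^3)$. Thus $P\in\mathcal P$.

If $n\varepsilon^4\to\infty$, every cumulant other than $\gamma$ is $o(\varepsilon^j)$. For a triangle, $P$ is then a Taylor polynomial of $\exp(\gamma u_1u_2u_3)$ modulo $\mathcal P_0$.

*Step 2: studentization.* We change variables as in Bhattacharya and Ghosh (1978), keeping track of the degrees. For an edge $e=ij$ and one sample, let $m_{ab}$ be the sample mean of $\mathrm{He}_a(z_i)\mathrm{He}_b(z_j)$. Then
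$$\hat\sigma=m_{11}-m_{10}m_{01},\qquad \hat\theta=1+m_{22}+m_{20}+m_{02}+\text{terms of degree at least 2 in the }m_{ab}.$$
The linear part of $\hat\theta$ does not contain $m_{11}$. Consequently $n^{-1/2}F_e=G_e(n^{-1/2}u_e,n^{-1/2}y)$, where $G_e(a,b)$ equals $a$ plus terms of degree at least 2, with no $a^2$ term. The function $G_e$ is analytic near zero, uniformly in $n_1/n_2$. Its inverse in $a$ has the same form.

Hence $u_e=F_e+\Delta_e(F_e,y)$, where $\Delta_e$ is a power series. Its terms of degree $j$ in $F_e$ and $k$ in $y$ have coefficients $O(n^{-(j+k-1)/2})$, and occur only when $j+2k\ge3$. Since $(j+k-1)/2\ge(j+1)/4$, these coefficients are $O(\varepsilon^{j+1})$. They are $o(\varepsilon^{j+1})$ if $n\varepsilon^4\to\infty$. Truncations of $\Delta_e$, $F_e\Delta_e$ and $\partial\Delta_e/\partial F_e$ therefore lie in $\mathcal P$, and in $\mathcal P_0$ in the latter case.

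We may restrict all coordinates to $[-\log p,\log p]$ at negligible cost. There $\Delta_e=O(Ln^{-1/2})$, and the approximating density of $(F,y)$ is
$$\phi(F)\phi(y)\exp\Big\{-\sum_e(F_e\Delta_e+\Delta_e^2/2)\Big\}\prod_e\Big(1+\frac{\partial\Delta_e}{\partial F_e}\Big)\,P(F+\Delta,y).$$
Truncate the series at a fixed high order. Up to $O(n^{-K})$, this gives $\phi(F)\phi(y)$ times an element of $\mathcal P$. If $n\varepsilon^4\to\infty$, that element equals $P$ modulo $\mathcal P_0$. Integrating out $y$ proves both claims. $\square$

### 7.2. Rounded entries

In Sections 7.2–7.4 we assume $s>s_\nu^*$. There is then a $c>0$ such that, for large $p$,
$$(1+p\pi)\varepsilon^{2\nu}\le p^{-c},\qquad p^3\pi^2n^{-6}\le p^{-c}.\tag{A.1}$$
Put $d=(1+p\pi)\log^2p$. Since $\varepsilon\ge n^{-1/4}$, we have $d\le Lp^{-c}n^{\nu/2}$.

Fix a constant $C_0$, to be chosen in Lemma 5. Partition the line symmetrically into the following cells:

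- $I_0=[-t,t]$;
- intervals with lengths between $p^{-C_0}/2$ and $p^{-C_0}$ that cover $t<|u|\le5\sqrt{\log p}$;
- the two remaining half-lines.

When $\nu=2$, merge each cell with its mirror image. The *label* of $F_{ij}$ is the index $a$ of the cell $I_a$ containing it, and $Q$ denotes the law of a label. Define
$$h_a(u)=\frac{\mathbb I\{u\in I_a\}}{Q(a)}-1,\qquad h_a(x,y)=h_a\{F(x,y)\}.$$
Put $\tau(0)=\pi$ and $\tau(a)=1$ for $a\ne0$. Note that $h_0(u)=(\pi-\mathbb I\{|u|>t\})/(1-\pi)$. We have $Q(a)\ge p^{-C}$, so $|h_a|\le p^C$. Also
$$\sum_aQ(a)h_a=0,\qquad \sum_aQ(a)\tau(a)^k\le2\pi\quad(k\ge1).\tag{A.2}$$

Let $\mu$ be $N(0,\mathbf I_N)$ conditioned on $\mathcal G$. Until Lemma 5, we take the columns to be i.i.d. with law $\mu$, which changes their joint law by a negligible amount. Integrate the densities in Proposition 1 over $I_a$, or over the complement of $I_0$ when $a=0$. For $x,x'\in\mathcal G$, this gives
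$$\Big|\int h_a(x,y)\,\mu(dy)\Big|\le L\tau(a)n^{-3/2},\tag{A.3}$$
$$\Big|\int h_a(x,y)h_a(x',y)\,\mu(dy)\Big|\le L\tau(a)^2(|\rho|^\nu+1/n)\quad\text{if }|\rho|\le\log^{-2}p.\tag{A.4}$$
In (A.4) with $\nu=2$, the term $\rho uu'$ integrates to zero because the cells are symmetric. In the same way, for each fixed $j\ge0$,
$$\Big|\int h_a(u)(\varepsilon u)^j\phi(u)\,du\Big|\le L\tau(a)\varepsilon^\nu.\tag{A.5}$$
Indeed, the integral is $O\{L\tau(a)/n\}$ for $j=0$, zero for $(j,\nu)=(1,2)$, and $O\{L\tau(a)\varepsilon^j\}$ otherwise.

For a graph $H$ with edge labels $a=(a_e)$, put $h_{H,a}=\prod_eh_{a_e}(F_e)$ and $\Lambda(H,a)=Eh_{H,a}$. We write $E_a$ for the average over independent labels with law $Q$.

**Lemma 1.** *For every fixed simple graph $H$,*
$$|\Lambda(H,a)|\le L\prod_e\{\tau(a_e)\varepsilon^\nu\}.\tag{A.6}$$
*If $H$ is connected and has at least one edge, then $p^{|V(H)|}E_a\Lambda(H,a)^2\le Lp^{-c}$.*

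*Proof.* Proposition 2 with $K$ large, together with (A.5), gives (A.6). Let $H$ be connected with $k$ edges. If $H$ contains a cycle, then $|V(H)|\le k$, and the second claim follows from (A.1), (A.2) and (A.6). If $k=1$, then $\Lambda$ is negligible.

Suppose $H$ is a tree with $k\ge2$. Let $K_a$ be the integral operator with kernel $h_a(x,y)$ on $L^2(\mu)$. For an integer $r\ge1$, the Cauchy–Schwarz inequality in $L^2(\mu^{\otimes2r})$ gives
$$\|K_ag\|_{2r}^{2r}\le\|g\|_2^{2r}\,\Lambda(K_{2,2r},a)^{1/2},$$
where all edges of the complete bipartite graph $K_{2,2r}$ carry the label $a$. Hence $\|K_ag\|_{2r}\le L\tau(a)\varepsilon^\nu\|g\|_2$ by (A.6).

Root the tree at a leaf and integrate out the vertices from the other leaves toward the root, using Hölder's inequality at each branching. Every edge contributes at most $L\tau(a_e)\varepsilon^\nu$. At least two edges end in a leaf, and by (A.3) these contribute only $L\tau(a_e)n^{-3/2}$. Therefore
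$$p^{k+1}E_a\Lambda(H,a)^2\le Lp^3\pi^2n^{-6}(p\pi\varepsilon^{2\nu})^{k-2}\le Lp^{-c}.\qquad\square$$

### 7.3. Removing one variable

Call a row of labels $b=(b_j)_{j\in J}$, with $|J|\le p$, *sparse* if it has at most $d$ nonzero labels. For a bounded function $g$ on $\mathcal G$, define
$$Z_k[g]=\sum_{S\subset J,\,|S|=k}\int g(z)\prod_{j\in S}h_{b_j}(z,x_j)\,\mu(dz).$$

**Lemma 2.** *For large $p$, every sparse row and every $k$, we have $EZ_k[g]^2\le2\|g\|_\infty^2p^{-ck/2}$.*

*Proof.* For complex $\alpha$ with $|\alpha|=r=p^{c/4}$,
$$E\Big|\sum_k\alpha^kZ_k[g]\Big|^2\le\|g\|_\infty^2\iint\prod_{j\in J}\Big|\int\{1+\alpha h_{b_j}(z,y)\}\{1+\bar\alpha h_{b_j}(z',y)\}\,\mu(dy)\Big|\,\mu(dz)\mu(dz').$$
Let $\rho=w(z)^{\mathsf T}w(z')$. It is bounded in absolute value by the larger of the two absolute cosines between $w_{(g)}(z)$ and $w_{(g)}(z')$. Before conditioning on $\mathcal G$, these directions are uniform on spheres of dimension $n_g-2$. Hence $(\mu\otimes\mu)(|\rho|>u)\le Ce^{-nu^2/C}$.

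For a sparse row, $\sum_j\tau(b_j)\le2d$. If $|\rho|\le\log^{-2}p$, then (A.3) and (A.4) bound the product by
$$\exp\{Lr^2d(|\rho|^\nu+1/n)\}\le\exp\{Lp^{-c/2}(1+n\rho^2)\}.$$
The integral of this bound is $1+o(1)$.

For arbitrary $\rho$, a factor with $b_j\ne0$ is at most $p^C$, and a factor with $b_j=0$ is at most $1+Cr^2\pi$. The product is thus at most $\exp(Lp^{-c/2}n)$. The set $|\rho|>\log^{-2}p$ has measure at most $C\exp\{-n/(C\log^4p)\}$, so it contributes $o(1)$. Averaging over the argument of $\alpha$ gives $\sum_kr^{2k}EZ_k[g]^2\le2\|g\|_\infty^2$. $\square$

For a set $V$ of variables, let $\mathcal A_V$ be the $\sigma$-field generated by the labels of the pairs within $V$. For $i\notin V$ and a row $b=(b_j)_{j\in V}$, put
$$\bar Z(b)=E\Big[\prod_{j\in V}\{1+h_{b_j}(x_i,x_j)\}\,\Big|\,\mathcal A_V\Big].$$
Given $\mathcal A_V$, the observed row from $i$ to $V$ equals $b$ with probability $\bar Z(b)\prod_jQ(b_j)$.

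**Lemma 3.** *Uniformly in $i$ and $V$, outside a negligible event, the observed row $b$ is sparse and $\bar Z(b)\ge1/2$.*

*Proof.* Given $x_i$, the labels in the row are independent, and each is nonzero with probability at most $2\pi$. Sparsity follows from the binomial tail bound.

The probability that the row is sparse with $\bar Z<1/2$ does not decrease if $b$ is instead drawn from $Q^{\otimes V}$, independently of the columns. We work under this law. With $Z_k=Z_k[1]$ and $J=V$,
$$\bar Z=1+\sum_{k\ge1}E(Z_k\mid b,\mathcal A_V).$$

For fixed $k$ and $r$, the moment $EZ_k^{2r}$ is a sum over $(S_1,\dots,S_{2r})$ of averaged coefficients $\Lambda$ of bipartite graphs with $2kr$ edges. All edges at $j$ carry the label $b_j$. By (A.2), a term vanishes if some $j$ lies in exactly one of the sets. The other terms involve $q\le kr$ distinct indices $j$, and each is at most $L\pi^q\varepsilon^{2\nu kr}$ by (A.2) and (A.6). Hence
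$$EZ_k^{2r}\le L\{(1+p\pi)\varepsilon^{2\nu}\}^{kr}\le Lp^{-ckr}.$$
Use this for $k\le K$ and Lemma 2 for $k>K$. By the inequalities of Jensen and Markov, the probability in question is at most $Lp^{-cr}+Cp^{-cK/2}$. Since $r$ and $K$ are arbitrary, it is negligible. $\square$

Call $(H,V)$ *admissible* if $H$ is a connected graph on a subset of $\{1,\dots,p\}$ and no edge of $H$ has both ends in $V$. Its *boundary* is $\Gamma=V(H)\cap V$. Define
$$\mathcal N(H,V)=E_aE\{E(h_{H,a}\mid\mathcal A_V)^2\}.$$
Write $H+iS$ for $H$ together with the edges $ij$, $j\in S$.

**Lemma 4.** *For every $k$ there is a $K$ such that, for large $p$, every admissible $(H,V)$ with $k$ edges and every $i\in\Gamma$,*
$$\mathcal N(H,V)\le4\sum_{S\subset V\setminus\{i\},\ |S\setminus\Gamma|\le K}\mathcal N(H+iS,V\setminus\{i\})+p^{-k-3}.$$
*The pairs on the right side are admissible.*

*Proof.* Admissibility is immediate. Fix $a$, put $V'=V\setminus\{i\}$, and let $b$ be the row from $i$ to $V'$. By Bayes' formula, $E(h_{H,a}\mid\mathcal A_V)=U(b)/\bar Z(b)$, where
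$$U(b)=\sum_{S\subset V'}U_S(b),\qquad U_S(b)=E\Big\{h_{H,a}\prod_{j\in S}h_{b_j}(x_i,x_j)\,\Big|\,\mathcal A_{V'}\Big\}.$$
Since $|h_{H,a}|\le p^{Ck}$, Lemma 3 shows that, up to a negligible term,
$$E\{E(h_{H,a}\mid\mathcal A_V)^2\}\le2E_bE\{U(b)^2\,\mathbb I(b\text{ is sparse})\}.$$

The sum of the $U_S$ with $|S\setminus\Gamma|>K$ equals $E(\sum_{l>K}Z_l[g]\mid\mathcal A_{V'})$. Here $J=V\setminus\Gamma$, and $g(z)$ is
$$h_{H,a}\prod_{j\in\Gamma\setminus\{i\}}\{1+h_{b_j}(x_i,x_j)\}$$
evaluated at $x_i=z$. This function is bounded by $p^{C(2k+1)}$. It depends only on the columns indexed by $V(H)\setminus\{i\}$, which are independent of those indexed by $J$. Condition on the former and apply Lemma 2. For $K$ large, this part of $U(b)$ has second moment $o(p^{-k-3})$, uniformly over sparse $b$.

For the remaining $U_S$, drop the indicator of sparsity. They are orthogonal under $E_b$ by (A.2), and $E_aE_bEU_S^2=\mathcal N(H+iS,V')$. $\square$

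### 7.4. Proof of Theorem 1

We first treat the labels. Put $V_i=\{1,\dots,i-1\}$, and let $\bar Z_i$ be the function $\bar Z$ for the row from $i$ to $V_i$. By the chain rule, the Kullback–Leibler divergence of the array of labels from the product of the laws $Q$ is
$$\mathrm{KL}=\sum_iE_bE\{\bar Z_i\log\bar Z_i-\bar Z_i+1\}.$$
On sparse rows, we bound the integrand by $(\bar Z_i-1)^2$. On the other rows it is at most $1+Cp(\log p)\bar Z_i$, because $\bar Z_i\le p^{Cp}$. Those rows have negligible probability under both laws, so their contribution is negligible. Lemma 2 and orthogonality now give, for some fixed $K$,
$$\mathrm{KL}\le2\sum_i\ \sum_{S\subset V_i,\ 1\le|S|\le K}\mathcal N(iS,V_i)+o(1),$$
where $iS$ is the star with center $i$ and leaves $S$.

Fix an integer $\ell>1+2/c$. Apply Lemma 4 repeatedly, always at the smallest boundary vertex. Stop when the boundary is empty or when $\ell$ vertices, counting $i$, have been removed.

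The graphs that arise are connected, contain $i$, and have bounded size. The root $i$ and the graph determine the steps that produced it, since the edges added when a vertex is removed are its edges to the vertices still present. Each pair $(i,H)$ thus occurs at most $\ell$ times, with a bounded multiplier. There are $O(p^{k+1})$ such pairs with $k$ edges, so the errors in Lemma 4 sum to $O(p^{-2})$. Two kinds of terms remain.

*Empty boundary.* Here $h_{H,a}$ is independent of $\mathcal A_V$, so $\mathcal N(H,V)=E_a\Lambda(H,a)^2$. By Lemma 1, these terms sum to at most $Lp^{-c}$.

*Nonempty boundary.* Here $H$ has $k\ge\ell-1$ edges. Let $H^{(2)}$ consist of two copies of $H$ glued along $\Gamma$, with the same labels on both. This graph is simple because $\Gamma$ spans no edge. By Jensen's inequality, (A.2) and (A.6),
$$\mathcal N(H,V)\le E_aE\{E(h_{H,a}\mid x_j,\,j\in\Gamma)^2\}=E_a\Lambda(H^{(2)},a)\le L(\pi\varepsilon^{2\nu})^k.$$
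These terms sum to at most $Lp\,(p\pi\varepsilon^{2\nu})^{\ell-1}\le Lp^{1-c(\ell-1)}=o(1)$.

Thus $\mathrm{KL}\to0$. By Pinsker's inequality, the labels are within $o(1)$ of independent labels in total variation. This holds for every fixed $C_0$, and also for the original Gaussian columns, to which we now return.

Let $\mathcal K$ act independently on the nonzero entries of $\mathbf W_1(s)$. It replaces an entry in a bounded interval of the partition by a uniform point of that interval, and an entry in a half-line by the endpoint of the half-line.

**Lemma 5.** *If $C_0$ is large enough, the laws of $\mathbf W_1(s)$ and $\mathcal K\mathbf W_1(s)$ are within $O(p^{-3})$ in total variation.*

*Proof.* Markov kernels contract total variation. It therefore suffices to show that randomizing the single entry $(1,2)$ changes the law by $O(p^{-5})$. The half-lines have probability $O(p^{-12})$ and can be ignored.

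Condition on $x_2,\dots,x_p$, and write $y=x_1$, $w_j=w(x_j)$ and $f_j(y)=F(x_j,y)$, with associated matrices $\mathbf B_j$. Outside a negligible event, all $x_j$ lie in $\mathcal G$, and every matrix formed by at most $d$ of the $w_j$ has least singular value at least a constant $c_1>0$.

To see the latter, recall that an $r\times k$ standard Gaussian matrix has least singular value at least $\sqrt r-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). Apply this to the vectors $\Pi x_j$, and take a union bound using $d\log p=o(n)$. Multiplication by $\mathbf D$ and normalization change the bound only by a constant factor, since $n_1/n_2$ is bounded above and below.

Choose a smooth cutoff $\psi(y)\in[0,1]$ with $|\nabla\psi|\le p^C$ and the following two properties.

- It equals 1 if $|y|^2\le2N$ and, for all $j$, $\ y^{\mathsf T}\mathbf B_jy\in[1/2,2]$, $\ |w_j^{\mathsf T}y|\le\log p$ and $\big||f_j|-t\big|\ge2p^{-6}$.
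- It vanishes unless $|y|^2\le3N$ and, for all $j$, $\ y^{\mathsf T}\mathbf B_jy\in[1/3,3]$, $\ |w_j^{\mathsf T}y|\le2\log p$ and $\big||f_j|-t\big|\ge p^{-6}$.

By Proposition 1, $E(1-\psi)=O(p^{-5})$. The set $S(y)=\{j:|f_j(y)|>t\}$ is locally constant on the support of $\psi$. By Lemma 3, the unconditional probability that it has more than $d$ elements is negligible.

Fix $S\ni2$ with $|S|\le d$, and put $\psi_S=\psi\,\mathbb I\{S(y)=S\}$. This function is smooth and has compact support. On its support, $|\mathbf B_jy|\le Ln^{-1/2}$, and so
$$\big|\nabla f_j-(y^{\mathsf T}\mathbf B_jy)^{-1/2}w_j\big|\le Ln^{-1/2}.$$
Since $L(d/n)^{1/2}\to0$, the Jacobian $\mathbf J$ of $f_S=(f_j)_{j\in S}$ has least singular value at least $c_1/2$.

Let $\mathbf e$ be the coordinate vector of the index $2\in S$, and put $\mathbf U=\mathbf J^{\mathsf T}(\mathbf J\mathbf J^{\mathsf T})^{-1}\mathbf e$. This vector field and its derivatives are bounded by $p^C$. For smooth bounded $g$, Gaussian integration by parts gives
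$$\big|E\{\psi_S\,(\partial_{\mathbf e}g)(f_S)\}\big|=\big|E\big[g(f_S)\{\psi_S\mathbf U^{\mathsf T}y-\mathrm{div}(\psi_S\mathbf U)\}\big]\big|\le p^{C_1}\|g\|_\infty P\{S(y)=S\},$$
where $C_1$ does not depend on $C_0$.

The image of $\psi_S(y)\phi(y)\,dy$ under $f_S$ therefore has a density whose derivative along $\mathbf e$ has total mass at most $p^{C_1}P\{S(y)=S\}$. Averaging that density over intervals of length at most $p^{-C_0}$ in this coordinate changes it by at most $p^{C_1-C_0}P\{S(y)=S\}$ in $L^1$. Sum over $S$ and take $C_0=C_1+5$. $\square$

By Lemma 5, $\mathcal K$ changes each marginal law by $O(p^{-3})$, and hence changes the product of the marginal laws by $O(p^{-1})$. For $\nu=1$, the array $\mathcal K\mathbf W_1$ is obtained from the labels by independent entrywise randomization. Its entries are therefore within $o(1)$ of independent, and the triangle inequality gives $\mathrm{TV}_1(s)\to0$. For $\nu=2$, the entrywise square of $\mathcal K\mathbf W_1$ is obtained in the same way from the merged labels, which gives $\mathrm{TV}_2(s)\to0$. $\square$

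### 7.5. Proof of Theorem 2

Put $\vartheta_\nu=\sqrt\pi\,\varepsilon^\nu$ and $\lambda_\nu(H)=E\prod_e\chi_\nu(F_e)$. As in (A.5), for fixed $j$ the integral $\int\chi_\nu(u)(\varepsilon u)^j\phi(u)\,du$ is $O(L\vartheta_\nu)$, and it is $O(L\varepsilon\vartheta_\nu)$ if $j\ne\nu$. Also $\int\chi_\nu^2(u)|u|^j\phi(u)\,du\le L$.

Let $H',H''$ be two copies of a graph with $k$ edges, and suppose they share $j$ edges. Proposition 2 gives
$$\Big|\mathrm{Cov}\Big(\prod_{e\in E(H')}\chi_\nu(F_e),\prod_{e\in E(H'')}\chi_\nu(F_e)\Big)\Big|\le L\vartheta_\nu^{2k-2j}.\tag{A.7}$$
The covariance is zero if the copies have no common vertex. Under the product law, $S_\nu(H)$ has variance $O(p^{|V(H)|})$.

*Cases (i) and (ii).* Here $p\vartheta_\nu^2\ge p^{c}$ for some $c>0$. Let $H$ be the stated cycle, of length $k$. We claim that
$$|\lambda_\nu(H)|\ge p^{-o(1)}\vartheta_\nu^k.\tag{A.8}$$

In case (ii), $n\varepsilon^4\to\infty$. For large $p$ we have $\int\chi_\nu(u)u^\nu\phi(u)\,du\ge\sqrt\pi$. By Proposition 2, the monomial $(z_1z_2z_3)^\nu$ of $R$ contributes at least $\vartheta_\nu^3/3$ in absolute value. The other monomials contribute $O(L\varepsilon\vartheta_\nu^3)$. This proves (A.8).

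In case (i), $\varepsilon=n^{-1/4}p^{o(1)}$. Let $\mathcal X$ be the integral operator, with respect to the Gaussian measure, with kernel $\chi_\nu\{F(x,y)\}$. Then $\lambda_\nu(H)=\mathrm{tr}\,\mathcal X^4$. Put $u=\sqrt n\,x^{\mathsf T}\mathbf Dy$, and let $\mathcal Y$ be the operator with kernel $\mathrm{He}_\nu(u)$. It has rank at most $N^\nu+1$ and bounded Hilbert–Schmidt norm.

We have $E\,\mathrm{He}_\nu(u)=0$, and $|u-F(x,y)|\le Ln^{-1/2}$ outside a negligible event. Hence $\mathrm{tr}(\mathcal X\mathcal Y)\ge\sqrt\pi$ for large $p$. Hölder's inequality for Schatten norms yields
$$\sqrt\pi\le(\mathrm{tr}\,\mathcal X^4)^{1/4}\,(\mathrm{rank}\,\mathcal Y)^{1/4}\,\|\mathcal Y\|_{\mathrm{HS}}.$$
Thus $\lambda_\nu(H)\ge\pi^2n^{-\nu}/C$, which again proves (A.8).

Two distinct $k$-cycles that meet and share $j$ edges span at most $2k-j-1$ vertices. By (A.7) and $p\vartheta_\nu^2\ge1$,
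$$\mathrm{Var}\,S_\nu(H)\le Lp^k+Lp^{2k-1}\vartheta_\nu^{2k}.$$
By (A.8), the squared mean is at least $p^{2k-o(1)}\vartheta_\nu^{2k}$. This is of larger order than both terms, and than the variance under the product law.

*Case (iii).* Here $p\vartheta_2^2\le p\vartheta_\nu^2\le p^{o(1)}$, and $p^3\pi^2n^{-6}\ge p^c$ for some $c>0$. For the wedge $H$,
$$\lambda_2(H)=\frac{\mathrm{Var}\{P(|F_{12}|>t\mid x_1)\}}{\pi(1-\pi)}.$$
By Proposition 1(i), for $x_1\in\mathcal G$ the conditional probability equals
$$\tfrac12\,t(3-t^2)\phi(t)\,m+\{\text{a function of }(v_1,v_2)\}+O(L\pi n^{-2}).$$
We can write $m=\sum_gv_g^2k_g/n_g$, where $k_g$ is the sample kurtosis of variable 1 in sample $g$. For Gaussian data, $k_1$, $k_2$ and $(v_1,v_2)$ are independent, and $n_g\mathrm{Var}(k_g)\to24$. Conditioning on $(v_1,v_2)$ shows that the variance in the numerator is at least $\pi^2n^{-3}$ for large $p$. Therefore
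$$\{ES_2(H)\}^2\ge p^6\pi^2n^{-6}/C\ge p^{3+c}/C.$$
Two wedges that meet and share $j\in\{0,1,2\}$ edges span at most $5-j$ vertices. By (A.7), the variance under the true law is at most $L\sum_jp^{5-j}\vartheta_2^{4-2j}\le p^{3+o(1)}$. Under the product law it is $O(p^3)$.

In each case the statistic is a function of $\mathbf W_\nu(s)$. By Chebyshev's inequality, rejecting when its absolute value exceeds half the absolute value of its true mean gives two error probabilities that tend to zero. Hence $\mathrm{TV}_\nu(s)\to1$. $\square$
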